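# Truthful Block Building with Maximal-in-Range Algorithms and the Worst-Case Cost of Rewarding Builders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boost+ (Zhang, Yang, Nayak and Zhang) runs competing block-building algorithms on a shared pool of bundles. It is proved truthful for searchers only when a baseline algorithm dominates or a bundle is conflict-free, and integration-resistant only for conflict-free bundles. Its authors conjecture that efficiency, truthfulness, individual rationality and budget balance are incompatible, even if all algorithms are maximal-in-range (MIR).

We give budget-balanced, individually rational mechanisms that, with MIR algorithms, are truthful in expectation for all searchers and builders. With unpaid builders, our mechanism selects the best available block and resists integration, as Boost+ defines it, for every bundle. This refutes the conjecture as stated.

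We then determine the cost of paying builders. Let bids be at most $H$, let $\Lambda=\ln(H/\delta)$, and let the bundles split into $\kappa$ separable classes. The size of the largest conflict group is always a valid $\kappa$. For $\rho\le 1/(2+\kappa\Lambda)$, we pay the best builder an expected $\rho$-share of its margin, after a deductible of $\delta$ per bundle, and keep a fraction $1-\rho(1+\kappa\Lambda)$ of the best block's value. For bundles on which no other bid relies, even undetectable integration is unprofitable unless combined with overbidding. The fraction is exactly optimal in the worst case among mechanisms with these properties that make no transfer to zero bidders.

## I. Introduction

Ethereum blocks are assembled by builders from bundles supplied by searchers. A searcher who makes its bundle usable by only one builder is said to *integrate* with that builder. Integration weakens competing blocks and concentrates the market.

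Boost+ [1] counters this by running all builders' algorithms, together with a baseline algorithm, inside a trusted execution environment (TEE). It holds a second-price auction among the algorithms and computes searcher refunds from the baseline. Its guarantees for searchers therefore cover only special cases. They do not cover a contested bundle in a slot that a builder may win, which is where builders are useful.

We ask: *can the guarantees be extended to all searchers, and how much can builders then be paid?*

**Our approach.** The TEE holds both the bids and the candidate blocks, so it can compute each block's value without an auction among builders. We use this to separate selecting a block from rewarding its author.

### A. Overview of our solution

**The mechanism.** Our mechanism $\mathcal M_\rho$ runs one of three rounds at random.

- The *main round* runs VCG over the union of the algorithms' ranges.
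- The *pricing round* adds a random inclusion fee, which funds builder rewards.
- The *runner-up round* selects one of the two best algorithms. It gives searchers a stake in the runner-up's block that offsets what the leader would gain if they hid their bundles.

**The lower bound.** Truthfulness and budget balance force an averaging inequality on the probability of selecting the best block. A minimum principle turns this into a welfare loss of $\rho\kappa\Lambda$. Integration-resistance costs a further $\rho$.

**Contributions.**

- With MIR algorithms, truthful bidding is dominant for every searcher, whichever algorithm wins (Theorem 1).
- For $\rho=0$ and arbitrary algorithms, no pair gains from integration as defined in [1]. For $\rho>0$ and MIR algorithms, this holds for *dispensable* bundles, on which no other bid relies. It extends to undetectable integration without overbidding (Theorem 2).
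- The conjecture of [1] is false as stated (Corollary 1). It becomes true once builders must receive a positive share of their margin, and we find the exact worst-case welfare loss (Theorem 3).
- For undetectable integration, both restrictions are needed. Overbidding cannot be deterred when builders receive such a share. Covering all bundles limits black-box mechanisms to a welfare fraction $1/(n+1)$ with $n$ builders (Propositions 2 and 3).

Our mechanisms pay builders less than Boost+ does, and they lose welfare when $\rho>0$. Theorem 3 shows that truthfulness for all searchers requires this tradeoff.

## II. Background

### A. Guarantees of Boost+

Boost+ is individually rational (IR), budget balanced, and dominant-strategy incentive compatible (DSIC) for builders [1, Cor. 1, Thms. 3–4]. It is DSIC for searchers if the baseline beats every builder on all bids, and for conflict-free bundles in general [1, Thms. 5–6]. For a conflict-free bundle and any builder, truthful participation maximizes the pair's joint utility over integration decisions and bids [1, Thm. 7].

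The conjecture [1, §VI and App. E] assumes MIR algorithms. It asserts that no mechanism always selects the best block they can produce while being DSIC for both sides, IR and budget balanced.

### B. Myerson's lemma

We use the following form of Myerson's lemma [5]. Suppose an agent has value $v\in[0,H]$ for service, truthful bidding maximizes its expected utility, and its expected payment at bid zero is zero. Then its service probability $x(v)$ is nondecreasing, and its expected payment is
$$v\,x(v)-\int_0^v x(u)\,du\ \ge\ 0 .$$

## III. Overview and Modeling

### A. Game-theoretic model

There are $m$ bundles, one per searcher, and a finite set $\Omega$ of feasible blocks that includes the empty block $\varnothing$. Searcher $i$ has a valuation $v_i$ and submits a bid $b_i$. Both map blocks to $[0,H]$, depend on $i$'s execution state, and vanish on blocks without $i$. For a profile $w$, write $w(\omega)=\sum_i w_i(\omega)$. Let $w_{-i}$ be $w$ with $w_i$ replaced by zero.

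There are $n$ builders, each with a deterministic algorithm. We add two copies of the baseline. Ties between algorithms are broken in a fixed order, with the baseline copies first. Let $V_\ell(w)$ be the $w$-value of the block that algorithm $\ell$ returns on input $w$. Let $W(w)$ be the largest of these values and $\Sigma(w)$ the sum of the two largest.

An algorithm is *MIR* if it has a bid-independent range $R_\ell\subseteq\Omega$ and always returns a block of maximum total bid in $R_\ell$. This is Property 1 of [1]. The baseline is always MIR.

Searchers pay the mechanism, as they do for a baseline block in Boost+. A searcher's utility is its value minus its net payment, and a builder's utility is its reward. The proposer receives the remainder. Players maximize expected utility.

As in [1], conflict groups are fixed, independently of bids and integration decisions. Conflict-free bundles are set aside and appended to the final block. The quantities $V_\ell$, $W$ and $\Sigma$ refer to the other bundles.

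**Definition 1 (Margin).** Fix $0<\delta<H$ and let $\Lambda=\ln(H/\delta)$. Let $F_j(b)$ be $V_j$ evaluated on the bids $(b_i-\delta)^+$. Builder $j$'s *margin* is
$$\Delta_j(b)=\Big(F_j(b)-\max_{\ell\ne j}V_\ell(b)\Big)^+ .$$

For MIR algorithms, $\Delta_j$ is within $\delta$ per included bundle of the builder's profit in Boost+.

**Definition 2 (Separation).** A set $C$ of bundles is *separable* if the following holds for every block $\omega$ and every $T\subseteq C\cap\omega$. One can efficiently compute, without bids, a feasible sub-block $\omega|_T$ whose members from $C$ are exactly $T$, each in the same execution state as in $\omega$. A *$\kappa$-separation* is a partition of the bundles into $\kappa$ separable classes.

A set with at most one bundle per conflict group is separable, because whole groups can be deleted. So we can always take $\kappa$ to be the size of the largest group. If all conflicts are mutual exclusions, we can take $\kappa=1$, however large the groups are.

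### B. Integration

A bundle $i$ is *hidden* from algorithm $\ell$ if it is a no-op whenever $\ell$ is run. An MIR algorithm then has a range $R_\ell^{-i}$ of blocks without $i$. To integrate with builder $j$ is to hide from every algorithm other than $j$'s. We distinguish two forms.

*Overt integration* is the form defined in [1, Def. 1 and §III-B]. Under the other algorithms, including the baseline, the bundle is a no-op in every state. We ask each searcher to attach a *witness*, a state in which its bundle is not a no-op, and we assume honest searchers can supply one. An overtly integrated bundle has no witness under the baseline.

*Covert integration* hides the bundle from the other algorithms while passing the witness test. For example, the bundle may react to an ordering that only $j$ produces. The mechanism then simply faces different ranges.

As in [1, Thm. 7], a deviating pair chooses its bids and whether to integrate. The builder's algorithm is held fixed.

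**Definition 3 (Dispensable bundle).** Fix the other players' strategies. Bundle $i$ is *dispensable* if, for every $\ell$, each block in one of $R_\ell$ and $R_\ell^{-i}$ is matched by a block in the other on which every $k\ne i$ bids at least as much.

Suppose hiding $i$ just deletes it from each block of the range. Then $i$ is dispensable if its deletion leaves other bids unchanged. It is also dispensable if its deletion never lowers another bid and the range is closed under that deletion. This covers mutually exclusive bundles and competing arbitrages. It does not cover a transaction that someone else backruns.

## IV. Mechanism

### A. Why the runner-up matters

**Example 1.** Two conflicting bundles have values 10 and 8. Each of two builders can include only its own one of them, the baseline includes neither, and $\delta\le2$. The leading builder's margin is $2-\delta$. If the second bundle hides, the margin becomes $10-\delta$, so a reward of $\rho\Delta_j$ rises by $8\rho$. Under VCG the second searcher loses nothing by hiding. Selecting its block for free with probability $\rho$ gives it exactly $8\rho$ to lose.

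### B. Our mechanism

Fix a $\kappa$-separation and $0\le\rho\le1/(2+\kappa\Lambda)$. Write $[z]_a=\min\{a,\max\{0,z\}\}$. For a class $C$ and a price $p$, let $w^{C,p}_i=(b_i-p)^+$ for $i\in C$, and $w^{C,p}_i=0$ otherwise. Put $G=\sum_C W(w^{C,\delta})$. Ratios $0/0$ are read as zero.

> **Mechanism $\mathcal M_\rho$.**
>
> **(0)** Run each bundle on its witness under the baseline. Hide any bundle that is a no-op from all algorithms. Set aside the remaining conflict-free bundles, to be appended free of charge. Ignore builders' reported block values. Then run one of the following rounds.
>
> **(1) Main round**, with probability $1-2\rho-\rho\kappa\Lambda$. Output the block $\omega$ attaining $W(b)$. Searcher $i$ pays $[W(b_{-i})-b_{-i}(\omega)]_{b_i(\omega)}$.
>
> **(2) Runner-up round**, with probability $2\rho$. Let $B,B'$ be the blocks of the two best algorithms on $b$. Output one of them, $\omega$, uniformly at random. With $\bar b_i=\frac12(b_i(B)+b_i(B'))$, searcher $i$ pays
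> $$\frac{b_i(\omega)}{\bar b_i}\Big[\tfrac12\big(\Sigma(b_{-i})-b_{-i}(B)-b_{-i}(B')\big)\Big]_{\bar b_i}.$$
>
> **(3) Pricing round**, with probability $\rho\kappa\Lambda$. Draw a uniform class $C$ and a price $p\in[\delta,H]$ with density $1/(p\Lambda)$. Let $w=w^{C,p}$, let $\omega$ attain $W(w)$, and let $T=\{i\in C:b_i(\omega)>p\}$. Output $\omega|_T$. Each $i\in T$ pays $p+[W(w_{-i})-w_{-i}(\omega)]_{w_i(\omega)}$, and other searchers pay nothing. Builder $j$ receives
> $$p|T|\cdot\frac{\Delta_j}{\max\{G,\sum_{k=1}^n\Delta_k\}} .$$

Builders are paid only in round (3), whether or not their block is used. The mechanism makes $O(mn)$ algorithm calls. The case $\mathcal M_0$ is deterministic and needs neither $H$ nor a separation.

### C. Analysis of our mechanism

**Claim 1.** With arbitrary builder algorithms, $\mathcal M_\rho$ is IR and budget balanced in every realization, and zero bidders pay zero. Under truthful bids its expected welfare is at least $\big(1-\rho(1+\kappa\Lambda)\big)W(v)$, plus the value of the conflict-free bundles.

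*Proof.* Every payment lies between zero and the searcher's bid on the output block. Builders receive at most $p|T|$ in total, which is no more than what is collected. Round (1) yields welfare $W(v)$, and round (2) yields at least $W(v)/2$ in expectation. ∎

**Lemma 1.** With MIR algorithms, builder $j$'s expected reward is exactly $\rho\Delta_j$.

*Proof.* The function
$$f_C(p)=W(w^{C,p})=\max_{\omega\in\bigcup_\ell R_\ell}\ \sum_{i\in C}(b_i(\omega)-p)^+$$
is continuous and piecewise linear, and $f_C(H)=0$. The selected block's own sum lies below $f_C$ and touches it at $p$. Hence $f_C'(p)=-|T|$ for all but finitely many $p$.

Each class is priced at $p$ with density $\rho/p$. Counting the fee $p|T|$ as zero outside round (3), its expectation is
$$\sum_C\int_\delta^H p|T|\,\frac{\rho}{p}\,dp=\rho\sum_C f_C(\delta)=\rho G .$$

Since $F_j\le V_j(b)$, at most one builder has a positive margin. Splitting the value of the block that attains $F_j$ by class gives $\Delta_j\le F_j\le G$. So builder $j$ receives the fraction $\Delta_j/G$ of the fee. ∎

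**Theorem 1 (DSIC for all searchers and builders).** Suppose all algorithms are MIR. Then truthful bidding is dominant for every non-integrating searcher. No builder gains by misreporting its block value or by submitting an MIR algorithm with a smaller range.

*Proof sketch.* A searcher's bid either is unused in a round or enters a VCG computation over a fixed range. A builder's margin is monotone in its range. The full proof is in Appendix A.

**Theorem 2 (Integration-resistance).** Fix a searcher $i$, a builder $j$, and everyone else's strategies. In each of the following cases, truthful participation gives the pair at least the joint utility of the stated deviation.

**(a)** $\rho=0$, the algorithms and the bundle are arbitrary, and the deviation is overt integration with any bids.

**(b)** The algorithms are MIR, $i$ is dispensable, and the deviation is overt integration with any bids, or covert integration with $b_i\le v_i$. If $\rho=0$, the condition $b_i\le v_i$ is not needed.

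*Proof sketch.* In (a), the bundle is never executed and the builder is unpaid. In (b), the searcher's loss in the runner-up round covers the builder's gain. The full proof is in Appendix B.

The incentive guarantees of Boost+ survive without the MIR assumption on builders.

**Proposition 1.** With arbitrary builder algorithms:

1. No builder gains by misreporting its block value.
2. $\mathcal M_\rho$ is DSIC for searchers if the baseline is at least as good as every builder on all bid profiles.
3. Truthful participation maximizes a conflict-free searcher's utility, and its joint utility with any builder.

*Proof.* Reported block values are ignored, which gives (1). Under the hypothesis of (2), every block and every searcher payment is determined by the two baseline copies, so Theorem 1 applies. A participating conflict-free bundle receives its full value for free, and its strategy affects no reward, which gives (3). ∎

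**Corollary 1.** With MIR algorithms, $\mathcal M_0$ always selects the best block in the union of the ranges, and it is IR, budget balanced and DSIC for searchers and builders. Hence the conjecture of [1] is false. Moreover, the conclusion of [1, Thm. 7] holds in $\mathcal M_0$ for every bundle, with integration as defined there.

*Proof.* The first statement follows from Claim 1 and Theorem 1. A builder's utility is always zero, so Theorems 1 and 2(a) cover all joint choices of bids and overt integration. ∎

The reasoning offered for the conjecture assumes that truthfulness forces a second-price payment rule for builders. That step fails when the mechanism can evaluate the blocks itself.

## V. Optimality

In this section, a mechanism is any randomized rule that maps ranges and bids to a feasible block and payments. It has no computational limits. Call it *regular* if it is searcher-DSIC, IR and budget balanced, all in expectation, and zero bidders have zero expected payment. It is *$\alpha$-efficient* if its expected welfare under truthful bids is always at least $\alpha W(v)$.

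**Theorem 3 (Cost of rewarding builders).** For every $\kappa\ge1$ there is a feasible set with a $\kappa$-separation on which, with two MIR builders, every regular $\alpha$-efficient mechanism satisfies the following.

**(a)** If every builder's expected reward is at least $\rho\Delta_j$, then $\alpha\le1-\rho\kappa\Lambda$.

**(b)** If every builder's expected reward is exactly $\rho\Delta_j$, and no dispensable bundle and builder gain jointly from covert integration with $b_i\le v_i$, then $\alpha\le1-\rho(1+\kappa\Lambda)$.

The proof is in Appendix C. Throughout its range of $\rho$, $\mathcal M_\rho$ attains bound (b). Bound (a) is attained for $\rho\kappa\Lambda\le1$ by replacing the runner-up round with the main round. By (a), exact efficiency is impossible for every $\rho>0$, which is a corrected form of the conjecture.

We next show that the two restrictions on covert integration in Theorem 2(b) are needed. Both proofs are in Appendix D.

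**Proposition 2.** If $\rho>0$, no searcher-DSIC mechanism with expected rewards $\rho\Delta_j$ deters covert integration combined with overbidding, even for dispensable bundles.

Call a mechanism *black-box* if it consults bids only on blocks in the ranges and on their sub-blocks.

**Proposition 3.** Suppose a regular black-box mechanism has expected rewards $\rho\Delta_j$ for some $\rho\ge0$, and deters covert integration for all bundles. If it is $\alpha$-efficient on all instances with $n$ MIR builders, then $\alpha\le1/(n+1)$. For $\rho=0$ this bound is attained.

## VI. Discussion

**The size of the cost.** With $\kappa=1$ and $H/\delta=10^4$, a 1% share of the margin costs about 10% of welfare in the worst case. Funding builders from the current slot's bids is therefore expensive.

**Enforcing MIR.** A builder can supply candidate sub-blocks for each conflict group before bids are visible, and the TEE can do the maximization.

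**Other bundles when builders are paid.** One could void the slot's rewards whenever a bundle fails the witness test. Overt integration would then give the pair zero, so Theorem 2(a) would hold for every $\rho$. We do not adopt this rule, because any submitter could use it to deny builders their rewards.

**Limits of the results.** For $\kappa=1$, the hard instance is just two conflicting bundles. For $\kappa\ge2$, it uses bundles that are valid only together, and the cost may be smaller if every prefix of a block is feasible. We do not treat Sybil searchers, larger coalitions, pairs that also change the builder's algorithm, or proposer adoption.

## VII. Related Work

**Block building.** The architecture, the notion of integration and the treatment of conflict-free bundles come from [1]. We know of no later work that strengthens its guarantees. Mamageishvili et al. [11] implement marginal-contribution payoffs for searchers with a passive block producer. Bahrani et al. [10] prove impossibility results for producers who have private values for blocks, which builders here do not. Proposition 2 adapts the zero-revenue argument of Chung and Shi [9].

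**Truthful approximation.** The main round is the MIR form of VCG [2], due to Nisan and Ronen [3]. The runner-up round is maximal in a distributional range, in the sense of Dobzinski and Dughmi [4]. Query lower bounds for making arbitrary algorithms truthful [12], [13] motivate a structural assumption such as MIR.

**Revenue and welfare.** Log-uniform prices, and the computation of their revenue as an area under a demand curve, are standard [6], [7]. Kleinberg and Yuan [8] show in a Bayesian model that revenue is a small fraction of welfare when agents cannot be excluded separately. Our new contributions are the use of the runner-up to offset integration gains and the exact tradeoff in Theorem 3.

## VIII. Conclusions

With MIR algorithms, block building can be truthful for all searchers and builders, efficient over the available blocks, and resistant to overt integration. The obstacle is paying builders. For $\rho\le1/(2+\kappa\Lambda)$, paying a share $\rho$ of the margin under the guarantees of Theorems 1 and 2(b) costs regular mechanisms exactly $\rho(1+\kappa\Lambda)$ of welfare in the worst case.

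## Appendix: Omitted Proofs

### A. Proof of Theorem 1

With MIR algorithms, the truncations $[\cdot]_a$ have no effect. Indeed, if $\omega$ attains $W(w)$, then
$$w_{-i}(\omega)\le W(w_{-i})\le W(w)=w_{-i}(\omega)+w_i(\omega).$$
The same chain holds for $\Sigma$ and the pair $B,B'$, which come from distinct algorithms.

A conflict-free bundle's bid is unused, so fix any other searcher $i$. Let $\hat b$ be the profile in which $i$ bids $v_i$ and the others bid as in $b$. Let $\hat w$ be the corresponding profile in the pricing round. The choice of round, class and price does not depend on bids, so we treat the rounds separately.

*Main round.* Under any report, $i$'s utility is
$$\hat b(\omega)-W(b_{-i}). \tag{1}$$
This is at most $W(\hat b)-W(b_{-i})$, with equality under truthful bidding.

*Runner-up round.* Under any report, $i$'s expected utility is
$$\tfrac12\big(\hat b(B)+\hat b(B')-\Sigma(b_{-i})\big). \tag{2}$$
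This is at most $\frac12(\Sigma(\hat b)-\Sigma(b_{-i}))$, with equality under truthful bidding.

*Pricing round.* If $i\notin C$, its bid affects neither the block nor its payment. Let $i\in C$. If $i\notin T$, its utility is zero. If $i\in T$, separability shows that its utility is
$$v_i(\omega)-p+w_{-i}(\omega)-W(w_{-i})\ \le\ \hat w(\omega)-W(w_{-i}). \tag{3}$$
In both cases the utility is at most $W(\hat w)-W(w_{-i})$, which is nonnegative.

Truthful bidding attains this bound. If $i\in T$, then (3) is an equality and $\hat w(\omega)=W(\hat w)$. If $i\notin T$, then $W(\hat w)=w_{-i}(\omega)\le W(w_{-i})$, so the bound is zero.

*Builders.* Reported values are ignored. Shrinking $R_j$ cannot increase $F_j$, and it leaves $V_\ell$ unchanged for $\ell\neq j$. Lemma 1 completes the proof. ∎

### B. Proof of Theorem 2

**(a)** An overtly integrated bundle fails the witness test, so the searcher's utility is zero. So is the builder's. Truthful participation gives both nonnegative utility by Claim 1.

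**(b)** Conflict-free bundles are covered by Proposition 1, so assume $i$ is not conflict-free. Consider covert integration first. Without hiding, define
$$x_\ell=V_\ell(\hat b),\qquad y_\ell=V_\ell(b_{-i})\le x_\ell .$$

Dispensability has the following consequence. Let $w_i=0$, and let every other $w_k$ be a nondecreasing function of $b_k$. Then hiding $i$ leaves each $V_\ell(w)$ unchanged.

In particular, the terms $W(b_{-i})$, $\Sigma(b_{-i})$ and $W(w_{-i})$ in (1)–(3) are unchanged by the deviation. After the deviation, a block returned by $j$ has $\hat b$-value at most $x_j$. A block returned by $\ell\ne j$ has $\hat b$-value at most $y_\ell$.

*Main round.* By (1), the searcher gets at most $\max_\ell x_\ell-W(b_{-i})$, which is its truthful utility. This settles $\rho=0$ for every bid.

*Pricing round, $i\in C$.* The selected block either lies in $R_j$ or excludes $i$. In both cases its $\hat w$-value is at most the value of $W(\hat w)$ without hiding. By (3), the searcher does not gain.

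*Pricing round, $i\notin C$.* All values $V_\ell(w)$ are unchanged, so the same algorithm is selected. If it is $j$, the output is unchanged. Otherwise the searcher now gets zero. Again it does not gain.

*Runner-up round and reward.* Let $\sigma$ denote the sum of the two largest entries of a vector. Put
$$F=F_j(\hat b)\le x_j,\qquad X=\max_{\ell\ne j}x_\ell,\qquad Y=\max_{\ell\ne j}y_\ell\le X .$$
By (2) and Lemma 1, under truthful participation this round and the builder's reward contribute
$$\rho\big(\sigma(x)-\sigma(y)+(F-X)^+\big)$$
to the pair's expected utility. Since $b_i\le v_i$, the deviation cannot raise $F_j$. So after the deviation they contribute at most
$$\rho\big(\sigma(x_j,y_{-j})-\sigma(y)+(F-Y)^+\big).$$
It remains to show that
$$\sigma(x_j,y_{-j})+(F-Y)^+\le\sigma(x)+(F-X)^+ .$$
If $F\le Y$, this follows from the monotonicity of $\sigma$. If $F>Y$, then $x_j>Y$, so the left side equals $x_j+F$. The right side is at least $(x_j+X)+(F-X)=x_j+F$.

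*Overt integration.* The bundle is hidden from all algorithms. By dispensability, the pair gets $\rho(F_j(b_{-i})-Y)^+$. Covert integration with a zero bid gives the builder the same reward and gives the searcher nonnegative utility. We have already shown that this deviation is unprofitable. ∎

### C. Proof of Theorem 3

Take bundles $1,\dots,\kappa$ and $s$. The feasible blocks are $\varnothing$, $A=[1,\dots,\kappa]$ and $B=[s]$. The classes $\{1,s\},\{2\},\dots,\{\kappa\}$ form a $\kappa$-separation. The baseline has range $\{\varnothing\}$, builder 1 has range $\{\varnothing,A\}$, and builder 2 has range $\{\varnothing,B\}$.

Let $v\in(0,H]^\kappa$ be the values for $A$, and let $t>0$ be the value of $s$ for $B$. Write
$$|v|=\sum_i v_i,\qquad F(v)=\sum_i(v_i-\delta)^+ .$$
Let $x(v,t)$ and $y(v,t)$ be the probabilities of $A$ and $B$.

*Step 1: budget balance.* Builder 1 receives at least $\rho(F(v)-t)$, and $s$ pays at most $t$ by IR. Myerson's lemma and budget balance give
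$$|v|\,x(v,t)\ \ge\ \sum_i\int_0^{v_i}x(u,v_{-i},t)\,du+\rho F(v)-(1+\rho)t .$$
Efficiency gives $|v|\,x(v,t)+t\ge\alpha|v|$.

Define $\bar x(v)=\liminf_{k\to\infty}x(v,1/k)$. This function is nondecreasing in each coordinate and satisfies $\alpha\le\bar x\le1$. By Fatou's lemma,
$$|v|\,\bar x(v)\ \ge\ \sum_i\int_0^{v_i}\bar x(u,v_{-i})\,du+\rho F(v). \tag{4}$$

*Step 2: removing the reward term.* Let $\phi(u)=\max\{0,\ln(u/\delta)\}$. Integration gives
$$a\phi(a)-\int_0^a\phi(u)\,du=(a-\delta)^+ .$$
Put $g(v)=\bar x(v)-\rho\sum_i\phi(v_i)$. This function is bounded, so $\mu=\inf g$ is finite. Inequality (4) becomes
$$|v|\,\big(g(v)-\mu\big)\ \ge\ \sum_i\int_0^{v_i}\big(g(u,v_{-i})-\mu\big)\,du , \tag{5}$$
in which every integrand is nonnegative.

*Step 3: a minimum principle.* Let $\gamma(r)=\inf\{g(v):|v|\le r\}$ and $\eta=\delta/(2\kappa)$. When $|v|\le\delta$ we have $g=\bar x$, so $\gamma(\delta)\ge\alpha$.

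Let $r\ge\delta$ and $r<|v|\le r+\eta$. The largest coordinate of $v$ satisfies $v_i\ge|v|/\kappa>2\eta$. For $0<u\le v_i/2$, the coordinates of $(u,v_{-i})$ therefore sum to at most $r$. Keeping only this part of the right side of (5) gives
$$g(v)-\mu\ \ge\ \frac{v_i}{2|v|}\big(\gamma(r)-\mu\big)\ \ge\ \frac{\gamma(r)-\mu}{2\kappa}.$$
The final bound holds trivially when $|v|\le r$. Hence
$$\gamma(r+\eta)-\mu\ge\frac{\gamma(r)-\mu}{2\kappa}.$$

Choose $N$ with $\delta+N\eta\ge\kappa H$, so that $\gamma(\delta+N\eta)=\mu$. Iterating gives $0\ge(2\kappa)^{-N}(\gamma(\delta)-\mu)$, so $\mu\ge\gamma(\delta)\ge\alpha$. At $\mathbf H=(H,\dots,H)$ we obtain
$$\bar x(\mathbf H)\ \ge\ \alpha+\rho\kappa\Lambda. \tag{6}$$
Since $\bar x\le1$, this proves (a).

*Step 4: integration.* Bundle $s$ is dispensable. Let $v=\mathbf H$ and $0<t<F(\mathbf H)$. Payments are nonnegative by Myerson's lemma. So truthful participation gives $s$ and builder 1 together at most
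$$t\,y(\mathbf H,t)+\rho\big(F(\mathbf H)-t\big).$$
Suppose instead that $s$ covertly integrates with builder 1 and bids zero. Builder 2's range becomes $\{\varnothing\}$, and the pair gets at least $\rho F(\mathbf H)$.

Integration-resistance therefore forces $y(\mathbf H,t)\ge\rho$ for all small $t$. Thus $\bar x(\mathbf H)\le1-\rho$, and (6) proves (b). ∎

### D. Proofs of Propositions 2 and 3

**Proposition 2.** Use the instance of Appendix C with $\kappa=1$ and $t=0$. Bundle 1 is dispensable, and its covert integration with builder 1 changes no range. Let $x(a)$ and $P(a)$ be its service probability and expected payment at bid $a$.

Let $\delta\le a<a'\le H$. If the pair does not gain by bidding $a'$ at value $a$, then
$$a\,x(a)-P(a)\ge a\,x(a')-P(a')+\rho(a'-a).$$
DSIC at value $a'$ gives
$$a'x(a')-P(a')\ge a'x(a)-P(a).$$
Adding the two inequalities yields $x(a')-x(a)\ge\rho$. Splitting $[\delta,H]$ into more than $1/\rho$ intervals contradicts $0\le x\le1$. ∎

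**Proposition 3.** Take bundles $0,\dots,n$, and let every sequence of distinct bundles be feasible. Let $\omega_\ell$ list all other bundles in increasing order and then bundle $\ell$. Algorithm $\ell$ has range $\{\omega_\ell\}$, where algorithm 0 is the baseline. Hiding a bundle deletes it from that block.

Searcher $\ell$ values only $\omega_\ell$. Its value is $H$ for $\ell=0$, and a small $\varepsilon>0$ otherwise. Let $q_\ell$ be the probability of $\omega_\ell$ under truthful participation.

Suppose searcher $i\ge1$ covertly integrates with builder $i$. All other bids then vanish on the new ranges and their sub-blocks. The mechanism thus acts as if the other searchers had value zero. By efficiency, it selects $\omega_i$ with probability at least $\alpha$ at every positive bid of $i$. Myerson's lemma gives $i$ utility at least $\alpha\varepsilon$, and the builder's margin does not fall.

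Under truthful participation, $i$ has utility at most $q_i\varepsilon$. Deterring integration therefore requires $q_i\ge\alpha$ for all $i\ge1$. Efficiency also requires $q_0H+\varepsilon\ge\alpha H$. Summing gives $(n+1)\alpha\le1+\varepsilon/H$, and we let $\varepsilon\to0$.

For $\rho=0$, choose one of the $n+1$ algorithms uniformly and run VCG on its range alone. This mechanism is regular and $1/(n+1)$-efficient. When builder $j$ is chosen, integration with $j$ changes nothing and truthful bidding is optimal. When another algorithm is chosen, integration replaces a nonnegative utility by zero. ∎
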